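# Quantile Factor Models without Density Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of Quantile Factor Analysis (QFA) assumes that the idiosyncratic errors have a positive density at the quantile of interest and, for inference, a smooth one. We remove both requirements. First, we bound the risk of the QFA estimator for arbitrary independent errors. The bound gives minimax optimal rates when the error distribution leaves the quantile at any regularly varying speed. Second, we derive the limit distribution of each estimated loading and factor, without smoothing, allowing the density to vanish, explode, jump or not exist. The limit is a transformation of a Gaussian vector, determined by a coupled system of equations. The known normal limits are the case in which this system is linear. Outside that case, the loadings need not behave as if the factors were observed. Finally, under a local symmetry condition, we give confidence sets that require no tuning and adapt to the unknown rate.

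## 1 Introduction

Chen, Dolado and Gonzalo (2021, CDG hereafter) introduced Quantile Factor Models (QFM), in which the $\tau$th quantile of $X_{it}$ equals $\lambda_i'f_t$ for unobserved loadings $\lambda_i$ and factors $f_t$. Their QFA estimator minimizes the check loss over both sets of parameters. Their Theorem 1 shows that its average error is $O_P(1/L)$, where $L=\min\{\sqrt N,\sqrt T\}$, provided the error densities are bounded away from zero. Their Theorem 4 shows that a smoothed version is asymptotically normal, provided also that $N\propto T$ and the densities have ten derivatives. As in Bai (2003), each loading then has the distribution it would have if the factors were observed. We call this the *oracle property*.

The quantile restriction implies none of these density conditions. For sample quantiles and for quantile regression with observed regressors, Smirnov (1952) and Knight (1998) described what happens without them. One might expect their limits to carry over to QFM through the oracle property. In general they do not.

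To illustrate, take one factor, $N=T$ and $\tau=1/2$, with all true loadings and factors equal to one. Let the errors have the bimodal density $u^2\phi(u)$, where $\phi$ is the standard normal density. With observed factors, a loading is estimated with an error of order $T^{-1/6}$, and the rescaled error converges in law to $Z^{1/3}$, where $Z\sim N(0,1/4)$. We show that the QFA error, rescaled in the same way, converges to the real root $a$ of
$$a^3+3s^2a=Z,\qquad s^2=\mathbb E[a^2].$$
The estimator that does not know the factors is therefore strictly more concentrated than the one that does.

The contributions of this paper are the following.

1. We prove a risk bound for QFA with no condition on the marginal laws of the errors (Theorem 1). It contains Theorem 1 of CDG and yields rates with matching lower bounds (Theorem 2).
2. Our main result is a nonlinear Bahadur representation for every loading and factor of the unsmoothed estimator (Theorem 3). It restricts the error distributions only through their first-order behavior at one point. The normal limits in Theorem 4 of CDG follow as a special case.
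3. We show when normality and the oracle property fail (Theorem 4), and we construct confidence sets that can remain valid when they do (Theorem 5).

**Related literature**

Ando and Bai (2020) study a related estimator under moment conditions. He, Kong, Yu and Zhang (2020) obtain linear Bahadur representations for alternating iterates when one dimension of the panel dominates. Chen and Feng (2026) pool quantile levels to accommodate factors that are weak at some of them. Liu (2026) extends the rate and distribution theory of CDG to weakly dependent errors and proves that the rate is minimax optimal. These papers all work with a positive density and obtain root-$n$ rates or Gaussian limits. We keep the independence and strong-factor assumptions of CDG and relax the density assumption instead. To our knowledge, no limit distribution was previously available for QFM outside the regular case.

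Margin conditions for the check loss appear in Steinwart and Christmann (2011). Elsener and van de Geer (2018) and Alquier, Cottet and Lecué (2019) use conditions of this kind to obtain risk bounds for nuclear-norm penalized estimators. Our proof of Theorem 1 uses offset Rademacher processes (Liang, Rakhlin and Sridharan, 2015). Self-consistent limit equations arise in high-dimensional robust regression (El Karoui et al., 2013), and leave-one-out arguments are standard in smooth low-rank problems (Chen, Fan, Ma and Yan, 2019). Those arguments rely on curvature of the loss. Our main technical step, Lemma 7, replaces curvature by a comparison in convex order, built from the resampling step of Stein (1986).

**Structure of the Paper**

Section 2 gives the model and examples. Section 3 treats rates, and Section 4 treats limit distributions and inference. Section 5 concludes. All proofs are in the Appendix.

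**Notations**

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{op}$ for the operator norm. If $A$ has rows $a_1',\dots,a_N'$, then $\|A\|_p^p=N^{-1}\sum_i|a_i|^p$, and likewise for a matrix $B$ with rows $b_1',\dots,b_T'$. For $N\times T$ arrays, $\|x\|_p^p=(NT)^{-1}\sum_{i,t}|x_{it}|^p$ and $\langle x,y\rangle=(NT)^{-1}\sum_{i,t}x_{it}y_{it}$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $i,t,N,T$. All statements are for sufficiently large $N$ and $T$.

## 2 The Model and Some Irregular Examples

### 2.1 The Model and the Estimator

Fix $\tau\in(0,1)$ and the number of factors $r$. Conditionally on the factors, let
$$X_{it}=\lambda_{0i}'f_{0t}+u_{it},\qquad P[u_{it}<0]\le\tau\le P[u_{it}\le0],\tag{1}$$
and let $\mathsf F_{it}$ be the distribution function of $u_{it}$. Let $\Theta$ be the set of $\theta=(\Lambda,F)$ with rows $\lambda_i\in\mathcal A$ and $f_t\in\mathcal F$ such that
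$$F'F/T=I_r,\qquad \Lambda'\Lambda/N\text{ is diagonal with non-increasing entries.}\tag{2}$$
With $\rho_\tau(u)=(\tau-\mathbf 1\{u\le0\})u$, the QFA estimator $(\hat\Lambda,\hat F)$ is any minimizer of $\sum_{i,t}\rho_\tau(X_{it}-\lambda_i'f_t)$ over $\Theta$.

Columns are identified only up to sign. After minimization we always *align* them so that $\hat F'F_0$ has a nonnegative diagonal. This absorbs the sign matrix in the statements of CDG. Write $\Delta(\theta)=\Lambda F'-\Lambda_0F_0'$ and $\hat\Delta=\Delta(\hat\theta)$.

A *modulus of index* $\alpha\in(0,\infty)$ is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(ux)/\omega(u)\to x^\alpha$ as $u\downarrow0$, for every $x>0$. Only its values near zero matter, so we take $\omega(u)=\omega(1)u^\alpha$ for $u\ge1$. The associated rate is
$$\delta=\omega^{-1}(1/L).$$
Our distribution theory concerns errors for which
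$$\frac{\mathsf F_{it}(u)-\tau}{\omega(u)}\to c_{it}^+,\qquad \frac{\tau-\mathsf F_{it}(-u)}{\omega(u)}\to c_{it}^-\qquad\text{as }u\downarrow0.\tag{3}$$
The *regular case* is $\omega(u)=u$ and $c_{it}^+=c_{it}^-=\mathsf F_{it}'(0)$.

### 2.2 Examples

Let $\tau=1/2$, let $e_{it}$ and $\tilde e_{it}$ be independent standard normal variables, and let all scale parameters lie in a compact subset of $(0,\infty)$.

**Example 1 (Cubed errors).** Let $u_{it}=s_iv_te_{it}^3$, which is Example 4 of CDG without its linear error term. The density is infinite at zero, $\omega(u)=u^{1/3}$ and $\delta=L^{-3}$.

**Example 2 (Idiosyncratic volatility).** Let $u_{it}=|\tilde e_{it}|e_{it}$. Then $\omega(u)=u\log(1/u)$ near zero, and $\delta\asymp1/(L\log L)$.

**Example 3 (Upside and downside volatility factors).** Let $u_{it}=v_t^+\max\{e_{it},0\}+v_t^-\min\{e_{it},0\}$. Then $\omega(u)=u$ and $c_{it}^\pm=\phi(0)/v_t^\pm$. The density jumps at zero unless $v_t^+=v_t^-$.

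**Example 4 (Bimodal errors).** Let $u_{it}$ have density $u^2\phi(u)$. Then $\omega(u)=\phi(0)u^3/3$, $c_{it}^\pm=1$ and $\delta\asymp L^{-1/3}$.

## 3 Rates of Convergence

**Assumption 1.** (i) $\mathcal A$ and $\mathcal F$ are compact, $\theta_0\in\Theta$, and $\Sigma_N=\Lambda_0'\Lambda_0/N\to\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with $\sigma_1>\dots>\sigma_r>0$. (ii) The $u_{it}$ are independent.

This is Assumption 1 of CDG with its density condition deleted. Let $D\ge1$ bound the norms of the elements of $\mathcal A\cup\mathcal F$, and define
$$G_{it}(x)=\mathbb E[\rho_\tau(u_{it}-x)-\rho_\tau(u_{it})]=\int_0^x(\mathsf F_{it}(s)-\tau)\,ds,\qquad G_{it}^*(y)=\max_{|x|\le2D^2}\{y|x|-G_{it}(x)\}.$$

**Theorem 1.** *Under Assumption 1, there is a constant $C$, not depending on the laws of the errors, such that, with $\gamma\sim N(0,1)$,*
$$\mathbb E\sum_{i,t}G_{it}(\hat\Delta_{it})\le\sum_{i,t}\mathbb E\,G_{it}^*\!\left(\frac{C(1+|\gamma|)}{L}\right).$$

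**Remark 1.1:** Each cell contributes a term that depends only on its own law, so cells of different types may be mixed freely. Atoms are allowed. For instance, if $G_{it}(x)\ge c|x|$, the bound gives $\mathbb E\|\hat\Delta\|_1\lesssim e^{-c'L^2}$. Ganesh et al. (2010) prove exact recovery by a convex program in a related setting.

To obtain rates, consider the margin condition
$$\min\{\mathsf F_{it}(u)-\tau,\ \tau-\mathsf F_{it}(-u)\}\ge c_0\,\omega(u)\qquad\text{for }0<u\le u_0,\tag{4}$$
where $c_0>0$, $u_0\in(0,1]$ and $\omega$ is a modulus of index $\alpha$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Under (4), for $1\le p<1+\alpha$,*
$$\mathbb E\big[\|\hat\Delta\|_p^p+\|\hat\Lambda-\Lambda_0\|_p^p+\|\hat F-F_0\|_p^p\big]\lesssim\delta^p.$$
*If $\omega(u)=u^\alpha$, this also holds for $p=1+\alpha$, with $\delta=L^{-1/\alpha}$.*

*(b) Suppose $c_0\omega(u_0)\le\min\{\tau,1-\tau\}/8$. For every estimator $\check M$ there is a QFM under which $\mathbb E\|\check M-\Lambda F'\|_1\gtrsim\delta$, whose errors are independent and satisfy (4), and whose loadings and factors are each within $\delta$ of $\lambda_{0i}$ and $f_{0t}$.*

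**Remark 2.1:** Theorem 1 of CDG is the case $\omega(u)=u$, $p=2$, obtained here in expectation.

## 4 Limit Distributions and Inference

### 4.1 A Nonlinear Bahadur Representation

**Assumption 2.** (i) For some $\eta_0>0$, the balls of radius $\eta_0$ around all $\lambda_{0i}$ and $f_{0t}$ lie in $\mathcal A$ and $\mathcal F$, respectively. (ii) For a modulus $\omega$ of index $\alpha$, (3) holds uniformly in $i,t,N,T$, with $c_{it}^\pm$ bounded and bounded away from zero. (iii) $\log(NT)=o(\min\{N,T\})$.

Let $\psi_{it}(x)=c_{it}^+x^\alpha$ for $x\ge0$ and $\psi_{it}(x)=-c_{it}^-|x|^\alpha$ for $x<0$. With $\xi_{it}=\tau-\mathbf 1\{u_{it}\le0\}$, define the scores
$$Z_i=\frac LT\sum_t\xi_{it}f_{0t},\qquad W_t=\frac LN\sum_i\xi_{it}\lambda_{0i}.$$
Let $Z\sim N(0,\tau(1-\tau)L^2I_r/T)$ and $W\sim N(0,\tau(1-\tau)L^2\Sigma_N/N)$ be independent. We seek nonrandom maps $\mathsf a_i,\mathsf b_t:\mathbb R^r\to\mathbb R^r$ such that, for all $i,t,z,w$,
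$$\frac1T\sum_t\mathbb E\,\psi_{it}\big(\mathsf a_i(z)'f_{0t}+\lambda_{0i}'\mathsf b_t(W)\big)f_{0t}=z,\tag{5}$$
$$\frac1N\sum_i\mathbb E\,\psi_{it}\big(\mathsf a_i(Z)'f_{0t}+\lambda_{0i}'\mathsf b_t(w)\big)\lambda_{0i}=w.\tag{6}$$
We also impose the linearization of (2). Let $\mathcal N(A,B)$ be the pair formed by $(F_0'B+B'F_0)/T$ and the off-diagonal part of $(\Lambda_0'A+A'\Lambda_0)/N$. We require
$$\mathcal N(\bar A,\bar B)=0,\quad\text{where }\bar A,\bar B\text{ have rows }\mathbb E\,\mathsf a_i(Z)',\ \mathbb E\,\mathsf b_t(W)'.\tag{7}$$

**Proposition 1.** *Under Assumptions 1 and 2, the system (5)–(7) has a unique solution for which $\mathsf a_i(Z)$ and $\mathsf b_t(W)$ have finite moments of order $1+\alpha$. The maps are homeomorphisms of $\mathbb R^r$. Uniformly in $i,t,N,T$, they are equicontinuous on compact sets and satisfy $1+|\mathsf a_i(z)|^\alpha\asymp1+|z|$ and $1+|\mathsf b_t(w)|^\alpha\asymp1+|w|$.*

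**Theorem 3.** *Under Assumptions 1 and 2, for every $i$ and $t$, which may depend on $N$ and $T$,*
$$\frac{\hat\lambda_i-\lambda_{0i}}{\delta}=\mathsf a_i(Z_i)+o_P(1),\qquad\frac{\hat f_t-f_{0t}}{\delta}=\mathsf b_t(W_t)+o_P(1).$$
*The Prokhorov distances between the laws of the left-hand sides and those of $\mathsf a_i(Z)$ and $\mathsf b_t(W)$, respectively, tend to zero.*

**Remark 3.1:** In the regular case the solution is $\mathsf a_i(z)=\Phi_i^{-1}z$ and $\mathsf b_t(w)=\Psi_t^{-1}w$, where $\Phi_i=T^{-1}\sum_t\mathsf F_{it}'(0)f_{0t}f_{0t}'$ and $\Psi_t=N^{-1}\sum_i\mathsf F_{it}'(0)\lambda_{0i}\lambda_{0i}'$. Hence
$$\sqrt T\,\Phi_i(\hat\lambda_i-\lambda_{0i})\overset d\to N(0,\tau(1-\tau)I_r)\quad\text{if }T=O(N),$$
$$\sqrt N\,\Sigma_N^{-1/2}\Psi_t(\hat f_t-f_{0t})\overset d\to N(0,\tau(1-\tau)I_r)\quad\text{if }N=O(T).$$
These are the limits in Theorem 4 of CDG. Here they hold without smoothing, and with one derivative of $\mathsf F_{it}$ at one point. Assumption 2(i) is the uniform version of their interior-point condition.

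**Remark 3.2:** When $N\asymp T$, the errors in the factors are as large as the error in $\hat\lambda_i$. They enter (5) inside $\psi_{it}$, so they average out when $\psi_{it}$ is linear but not in general.

**Remark 3.3:** The proof first establishes the representation on average over $i$ and $t$. Passing to a given $i$ requires control of the dependence between $\hat F$ and row $i$, which is the obstacle that led CDG to smooth. We show that row $i$ perturbs the criterion no more than resampling a few signs in each column does. Resampling preserves the law of the data, so Jensen's inequality bounds the effect of such a perturbation. No Hessian is involved.

### 4.2 Failure of Normality and of the Oracle Property

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) If $T=O(N)$, every subsequential limit in law $Y$ of $(\hat\lambda_i-\lambda_{0i})/\delta$ satisfies $-\log P[|Y|>y]\asymp y^{2\alpha}$ as $y\to\infty$. In particular, $Y$ is not Gaussian if $\alpha\ne1$.*

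*(b) Let $r=1$, $N=T$, $\lambda_{0i}=f_{0t}=1$, and let the errors have a common law. Then $(\hat\lambda_i-\lambda_{0i})/\delta\overset d\to\mathsf a(Z)$ for a fixed map $\mathsf a$, and the following are equivalent:*

- *(i) $\mathsf a(Z)$ is Gaussian;*
- *(ii) up to a shift, $\mathsf a(Z)$ has the law of $\psi^{-1}(Z)$;*
- *(iii) $\alpha=1$ and $c^+=c^-$.*

*If $\psi(x)=x^3$, then $\mathsf a(z)^3+3s^2\mathsf a(z)=z$ with $s^2=\mathbb E\,\mathsf a(Z)^2>0$.*

**Remark 4.1:** In (b), $\psi^{-1}(Z)$ is the limit with observed factors (Smirnov, 1952; Knight, 1998). So in this design even a jump in the density destroys the oracle property, although it leaves the rate unchanged.

### 4.3 Adaptive Confidence Sets

In practice $\omega$ and $c_{it}^\pm$ are unknown. We avoid estimating them by inverting a sign statistic, as Chernozhukov, Hansen and Jansson (2009) do with observed regressors. Define
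$$\mathcal S_i(\lambda)=\frac{\big|\sum_t(\tau-\mathbf 1\{X_{it}\le\lambda'\hat f_t\})\hat f_t\big|^2}{\tau(1-\tau)T},\qquad\mathcal T_t(f)=\frac{\big|(\hat\Lambda'\hat\Lambda)^{-1/2}\sum_i(\tau-\mathbf 1\{X_{it}\le\hat\lambda_i'f\})\hat\lambda_i\big|^2}{\tau(1-\tau)}.$$

**Theorem 5.** *Let Assumptions 1 and 2 hold with $c_{it}^+=c_{it}^-$ for all $i,t$. If $T=O(N)$, then $\mathcal S_i(\lambda_{0i})\overset d\to\chi_r^2$, and for each $k>0$ the set $\{\lambda:\mathcal S_i(\lambda)\le k\}$ lies in a ball of radius $O_P(\delta)$ around $\lambda_{0i}$. If $N=O(T)$, the same holds for $\mathcal T_t$ and $f_{0t}$.*

**Remark 5.1:** A single procedure, with no bandwidth, thus has asymptotically exact coverage in the regular case and in Examples 1, 2 and 4. In each of them the set shrinks at the rate of the estimator.

## 5 Conclusions

QFA attains optimal rates without density conditions, and under (3) its limit law is given by the system (5)–(7). Normality and the oracle property, which hold when that system is linear, can both fail otherwise. Our results concern global minimizers with a known number of factors. They leave three questions open:

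- the extension of Theorem 3 to dependent errors and weak factors;
- the finer fluctuations of the loadings when $T/N\to\infty$, where Theorem 3 identifies only a deterministic term of order at most $\delta$, and symmetrically for the factors;
- feasible inference when $c_{it}^+\neq c_{it}^-$.

## Appendix: Proofs

### A.1 Preliminaries

Throughout, $\epsilon$ denotes independent Rademacher variables that are independent of the data. Minimizers are chosen measurably. Besides classical probability inequalities, we use four known results.

**(P1)** Let $(h_k,\nu_k)$ be independent, where $h_k$ is a $\nu_k$-Lipschitz function on an interval containing $0$, $h_k(0)=0$, and $\nu_k$ is bounded. For bounded nonrandom functions $y_k(\vartheta)$ and $V(\vartheta)$,
$$\mathbb E\sup_\vartheta\Big\{\sum_k(h_k-\mathbb Eh_k)(y_k(\vartheta))-V(\vartheta)\Big\}\le\mathbb E\sup_\vartheta\Big\{2\sum_k\epsilon_k\nu_ky_k(\vartheta)-V(\vartheta)\Big\}.$$
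This is symmetrization followed by contraction with an offset (Meir and Zhang, 2003, Lemma 5).

**(P2)** If an $N\times T$ matrix $e$ has independent centered entries bounded by $m$, then $P[\|e\|_{op}>Cm(\sqrt N+\sqrt T+s)]\le2e^{-s^2}$ for all $s>0$ (Vershynin, 2018, Theorem 4.4.5).

**(P3)** Let $v,v_0$ be unit eigenvectors for the $k$th largest eigenvalues of symmetric matrices $S,S_0$, with $v'v_0\ge0$. If that eigenvalue of $S_0$ is at distance $g>0$ from the others, then $|v-v_0|\le2^{3/2}\|S-S_0\|_{op}/g$ (Yu, Wang and Samworth, 2015, Corollary 1).

**(P4)** For each $\varepsilon>0$, a modulus satisfies $x^{\alpha-\varepsilon}\lesssim\omega(ux)/\omega(u)\lesssim x^{\alpha+\varepsilon}$ for all $u>0$ and $x\ge1$. These are Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6), extended by our convention for $u\ge1$.

Let $\omega_L(x)=L\omega(\delta x)$ and $\Omega(x)=\int_0^x\omega_L$. The function $\Omega$ is convex. By (P4), for $x\ge0$ and $1\le p<1+\alpha$,
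$$\Omega(x)\asymp x\omega_L(x),\quad\Omega(2x)\lesssim\Omega(x),\quad x^p\lesssim1+\Omega(x),\quad\omega_L(x)\lesssim1+x^{2\alpha}.\tag{A.1}$$
Since $F_0'F_0/T=I_r$ and $|f_{0t}|\le D$, every $v\in\mathbb R^r$ satisfies
$$|v'f_{0t}|\ge|v|/2\quad\text{for at least }3T/(4D^2)\text{ values of }t.\tag{A.2}$$
The loadings have the same property with other constants. Every argument below about rows has a symmetric version about columns, which we use without further comment.

**Lemma 1.** *(a) For any $A,B$ and $x=AF_0'+\Lambda_0B'$,*
$$|a_i|\lesssim T^{-1}\textstyle\sum_t|x_{it}|+\|x\|_1+|\mathcal N(A,B)|.$$
*(b) Take $\theta\in\Theta$, align its signs, and put $A=\Lambda-\Lambda_0$, $B=F-F_0$, $\Delta=\Delta(\theta)$. Then*
$$|\mathcal N(A,B)|\lesssim\|A\|_2^2+\|B\|_2^2\lesssim\|\Delta\|_1,\qquad|a_i|\lesssim T^{-1}\textstyle\sum_t|\Delta_{it}|+\|\Delta\|_1.$$

*Proof.* (a) Let $H_A=\Lambda_0'A/N$ and $H_B=B'F_0/T$. Then $H_A+\Sigma_NH_B=\Lambda_0'xF_0/(NT)$, which has norm $\lesssim\|x\|_1$.

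Suppose this matrix and $\mathcal N(A,B)$ both vanish. Then $H_B$ is skew-symmetric and $(\Sigma_{N,kk}-\Sigma_{N,ll})H_{B,kl}=0$ for $k\ne l$, so $H_A=H_B=0$. The same holds with the limit of $\Sigma_N$ in place of $\Sigma_N$. This linear map of $(H_A,H_B)$ is therefore uniformly injective, and $|H_A|+|H_B|\lesssim\|x\|_1+|\mathcal N(A,B)|$. Now use $xF_0/T=A+\Lambda_0H_B$ for rows and $x'\Lambda_0/N=B\Sigma_N+F_0H_A'$ for columns.

(b) The first inequality follows by expanding (2). The columns of $F/\sqrt T$ are the ordered leading eigenvectors of $F\Lambda'\Lambda F'/(NT)$. This matrix differs from its value at $\theta_0$ by $O(\|\Delta\|_2)$ in operator norm, so (P3) gives $\|B\|_2\lesssim\|\Delta\|_2$. Since $A=\Delta F/T+\Lambda_0F_0'B/T$, also $\|A\|_2\lesssim\|\Delta\|_2$. Moreover $\|\Delta\|_2^2\le2D^2\|\Delta\|_1$.

Apply (a) with $x=\Delta-AB'$. Averaging over rows and columns gives $\|A\|_1+\|B\|_1\lesssim\|\Delta\|_1$. Hence $T^{-1}\sum_t|a_i'b_t|\le2D\|B\|_1\lesssim\|\Delta\|_1$, and (a) gives the last claim. ∎

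### A.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $l_{it}(x)=\rho_\tau(u_{it}-x)-\rho_\tau(u_{it})$, which is 1-Lipschitz. Let $\mathbb M(\theta)=(NT)^{-1}\sum l_{it}(\Delta_{it})$ and $\bar{\mathbb M}=\mathbb E\mathbb M$. Since $\mathbb M(\hat\theta)\le0$, (P1) gives
$$\mathbb E\bar{\mathbb M}(\hat\theta)\le\mathbb E\sup_\Theta\{2(\bar{\mathbb M}-\mathbb M)-\bar{\mathbb M}\}\le\mathbb E\sup_\Theta\{4\langle\epsilon,\Delta\rangle-\bar{\mathbb M}\}.$$
Put $z_i=T^{-1}\sum_t\epsilon_{it}f_{0t}$ and $w_t=N^{-1}\sum_i\epsilon_{it}\lambda_{0i}$. From $\Delta=AF_0'+\Lambda_0B'+AB'$,
$$|\langle\epsilon,\Delta\rangle|\le\frac1N\sum_i|a_i||z_i|+\frac1T\sum_t|b_t||w_t|+\frac{\|\epsilon\|_{op}}{\sqrt{NT}}\|A\|_2\|B\|_2.\tag{A.3}$$
By Lemma 1(b), $4\langle\epsilon,\Delta\rangle\le(NT)^{-1}\sum\zeta_{it}|\Delta_{it}|$ simultaneously for all $\theta\in\Theta$, where
$$\zeta_{it}=C\big(|z_i|+|w_t|+\|z\|_1+\|w\|_1+\|\epsilon\|_{op}/\sqrt{NT}\big).$$
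Maximizing cell by cell gives $\mathbb E\bar{\mathbb M}(\hat\theta)\le(NT)^{-1}\sum\mathbb EG_{it}^*(\zeta_{it})$. By Hoeffding's inequality and (P2), $L\zeta_{it}$ has bounded sub-Gaussian norm. It is therefore stochastically dominated by $C(1+|\gamma|)$. The result follows because $G_{it}^*$ is nondecreasing. ∎

*Proof of Theorem 2.* (a) By (4) and the monotonicity of $\mathsf F_{it}$, we have $(L/\delta)G_{it}(\delta x)\ge c\,\Omega(|x|)$ for $|\delta x|\le2D^2$. For $p\in(1,1+\alpha)$, (A.1) then gives $(L/\delta)G_{it}^*(y/L)\lesssim1+y^{p/(p-1)}$. Theorem 1 thus bounds the first term in
$$\mathbb E\Big[\frac1{NT}\sum_{i,t}\Omega\Big(\frac{|\hat\Delta_{it}|}\delta\Big)+\frac1N\sum_i\Omega\Big(\frac{|\hat\lambda_i-\lambda_{0i}|}\delta\Big)+\frac1T\sum_t\Omega\Big(\frac{|\hat f_t-f_{0t}|}\delta\Big)\Big]\le C.\tag{A.4}$$
The other two terms are at most a multiple of the first, by Lemma 1(b), Jensen's inequality and (A.1). Conclude with $x^p\lesssim1+\Omega(x)$. If $\omega(u)=u^\alpha$, use $\Omega(x)=x^{1+\alpha}/(1+\alpha)$.

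(b) Suppose $T\le N$; otherwise exchange rows and columns. Let $\nu$ be the symmetric measure on $[-u_0,u_0]$ with $\nu([0,u])=c_0\omega(u)$. For $|h|\le\delta$ let $\mu_h=\nu+\nu(\cdot-h)$, which has mass at most $\min\{\tau,1-\tau\}/2$. For $s\in\{0,1\}$, add masses at $-3$ and $3$ to $\mu_h$ to obtain the probability measure $P_{h,s}$ with $P_{h,s}((-\infty,sh])=\tau$.

Centered at $sh$, this law satisfies (4). The added masses are at least $\min\{\tau,1-\tau\}/2$, and they change with $s$ by $2c_0\omega(|h|)\le2c_0/L$. Hence $\mathrm{KL}(P_{h,1},P_{h,0})\le\chi^2(P_{h,1},P_{h,0})\le C/T$.

Let $h_t=\delta f_{0t,1}/D$, so that $T^{-1}\sum_t|h_t|\ge\delta/D^2$. For $s\in\{0,1\}^N$, draw $X_{it}-\lambda_{0i}'f_{0t}$ independently from $P_{h_t,s_i}$. This is a QFM in which the first coordinate of $\lambda_{0i}$ is increased by $s_i\delta/D$. Two such models that differ in one $s_i$ have Kullback–Leibler divergence at most $C$. Their total variation affinity is then at least $e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6). Averaging the risk over $s$ and pairing the models row by row, as in Assouad's lemma, bounds it below by $e^{-C}\delta/(4D^2)$. ∎

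### A.3 Proof of Proposition 1

Let $g_{it}(x)=\int_0^x\psi_{it}$. On families of maps in $L^{1+\alpha}$ of the laws of $Z$ and $W$, consider
$$J=\frac1{NT}\sum_{i,t}\mathbb E\,g_{it}\big(\mathsf a_i(Z)'f_{0t}+\lambda_{0i}'\mathsf b_t(W)\big)-\frac1N\sum_i\mathbb E\,\mathsf a_i(Z)'Z-\frac1T\sum_t\mathbb E\,\mathsf b_t(W)'W.$$
The proof of Lemma 1(a) is unchanged if averages over $i$ and $t$ are replaced by averages over $(i,Z)$ and $(t,W)$. On the closed subspace (7), it follows that $J$ is strictly convex and $J\ge cn^{1+\alpha}-Cn$, where
$$n^{1+\alpha}=N^{-1}\textstyle\sum_i\mathbb E|\mathsf a_i(Z)|^{1+\alpha}+T^{-1}\sum_t\mathbb E|\mathsf b_t(W)|^{1+\alpha}.$$
As $J$ is continuous and the space is reflexive, $J$ has a unique minimizer on (7). Comparison with zero shows that this minimizer has $n\le C$.

The functional $J$ is invariant under $(\mathsf a_i,\mathsf b_t)\mapsto(\mathsf a_i+H'\lambda_{0i},\mathsf b_t-Hf_{0t})$ for $H\in\mathbb R^{r\times r}$. By Lemma 1(a), the map $H\mapsto\mathcal N(\Lambda_0H,-F_0H')$ is injective. Its target has dimension $r^2$, so it is bijective, and every orbit meets (7). Our minimizer is therefore an unconstrained minimizer. By convexity, unconstrained minimizers are characterized by the first-order conditions, which are (5) and (6) almost everywhere.

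At the minimizer define
$$\Pi_i(a)=\frac1T\sum_t\mathbb E\big[g_{it}(a'f_{0t}+\lambda_{0i}'\mathsf b_t(W))-g_{it}(\lambda_{0i}'\mathsf b_t(W))\big],\qquad\Gamma_i=\nabla\Pi_i.$$
From $n\le C$, (A.2) and $a'\Gamma_i(a)\ge\Pi_i(a)$ we obtain
$$\Pi_i(a)\ge c|a|^{1+\alpha}-C,\qquad c|a|^\alpha-C\le|\Gamma_i(a)|\le C(1+|a|^\alpha).\tag{A.5}$$
Moreover, for any $K_1,\varepsilon>0$ there is $\kappa>0$ such that
$$\Pi_i(a)-\Pi_i(\tilde a)-\Gamma_i(\tilde a)'(a-\tilde a)\ge\kappa\quad\text{if }|a|,|\tilde a|\le K_1\text{ and }|a-\tilde a|\ge\varepsilon.\tag{A.6}$$
Indeed, the left side is an average over $(t,W)$ of nonnegative terms. By (A.2) and Markov's inequality, a fixed share of them has $|(a-\tilde a)'f_{0t}|\ge\varepsilon/2$ and $|\mathsf b_t(W)|\le C$. Those terms are bounded away from zero.

Thus $\Pi_i$ is continuously differentiable, strictly convex and superlinear, so $\Gamma_i$ is a homeomorphism. Equation (5) says that $\mathsf a_i=\Gamma_i^{-1}$, and we take this version everywhere. The growth bounds follow from (A.5). Adding (A.6) to its version with $a$ and $\tilde a$ exchanged gives $|\Gamma_i(a)-\Gamma_i(\tilde a)|\ge\kappa/K_1$, which proves equicontinuity. ∎

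### A.4 Proof of Theorem 3

Assumption 2(ii) implies (4), so (A.4) holds.

#### Localization

**Lemma 2.** *There is $\eta_1>0$ such that $\mathbb M(\hat\theta)\le\mathbb M(\theta)$ for every $\theta$, normalized or not, whose rows are within $\eta_1$ of those of $\theta_0$. Moreover, $\max_i|\hat\lambda_i-\lambda_{0i}|+\max_t|\hat f_t-f_{0t}|=o_P(1)$.*

*Proof.* For such $\theta$, let $S=(F'F/T)^{1/2}=I_r+O(\eta_1)$. By (P3), $S(\Lambda'\Lambda/N)S$ is diagonalized, in decreasing order, by an orthogonal matrix $U=I_r+O(\eta_1)$. The pair $(\Lambda SU,FS^{-1}U)$ has the same product as $\theta$. For small $\eta_1$ it lies in $\Theta$, by Assumption 2(i). This proves the first claim.

Fix $\varepsilon\in(0,\eta_1]$. Let $\mathcal I$ and $\mathcal J$ index the loadings and factors whose estimation errors exceed $\varepsilon$. By Theorem 2, $\|\hat F-F_0\|_1$ and $|\mathcal J|/T$ are $o_P(1)$. Hoeffding's inequality, a finite net and Assumption 2(iii) give
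$$\max_i\sup_{|v|\le2D}\Big|\frac1T\sum_t(l_{it}-G_{it})(v'f_{0t})\Big|=o_P(1).$$
By (4) and (A.2), $T^{-1}\sum_tG_{it}(v'f_{0t})\ge2\kappa$ for $|v|\ge\varepsilon$, with some $\kappa>0$. Since $\hat\Delta_{it}=(\hat\lambda_i-\lambda_{0i})'f_{0t}+\hat\lambda_i'(\hat f_t-f_{0t})$, we get $T^{-1}\sum_tl_{it}(\hat\Delta_{it})\ge2\kappa-o_P(1)$ uniformly over $i\in\mathcal I$.

Now reset all parameters indexed by $\mathcal I$ and $\mathcal J$ to their true values. The same row averages become at most $D\|\hat F-F_0\|_1$, and columns behave symmetrically. After correcting for cells counted twice, with probability tending to one the reset lowers $NT\,\mathbb M$ by at least
$$\kappa(T|\mathcal I|+N|\mathcal J|)-4D^2|\mathcal I||\mathcal J|.$$
Since $|\mathcal J|/T=o_P(1)$, this contradicts the first claim unless both sets are empty. ∎

From now on write $\lambda_j=\lambda_{0j}+\delta a_j$, $f_t=f_{0t}+\delta b_t$ and $\vartheta=(A,B)$. Put
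$$x_{jt}(\vartheta)=\Delta_{jt}/\delta=a_j'f_{0t}+\lambda_{0j}'b_t+\delta a_j'b_t.$$
By the identity of Knight (1998), the rescaled loss is
$$\ell_{jt}(x)=\frac L\delta l_{jt}(\delta x)=-L\xi_{jt}x+R_{jt}(x),\qquad R_{jt}(x)=L\int_0^x\big(\mathbf 1\{u_{jt}\le\delta s\}-\mathbf 1\{u_{jt}\le0\}\big)ds.$$
Its mean is $\bar R_{jt}(x)=\int_0^x\bar\psi_{jt}$, where $\bar\psi_{jt}(x)=L(\mathsf F_{jt}(\delta x)-\tau)$. Uniformly in $j,t$, Assumption 2(ii) gives
$$\bar\psi_{jt}-\psi_{jt}\to0\text{ locally uniformly},\quad|\bar\psi_{jt}(x)|\lesssim\omega_L(|x|),\quad\bar R_{jt}(x)\asymp\Omega(|x|)\text{ for }|\delta x|\le2D^2.\tag{A.7}$$
Define the row criteria $\mathbb Q_j(a_j,B)=T^{-1}\sum_t\ell_{jt}(x_{jt})$, their means $\bar{\mathbb Q}_j$, and $\mathbb Q=N^{-1}\sum_j\mathbb Q_j$.

Choose $\eta\to0$, with $\eta\ge\sqrt\delta$, so slowly that the maxima in Lemma 2 are below $\eta$ with probability tending to one. For $K\ge1$ let
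$$\mathcal D_K=\Big\{\vartheta:\ \frac1N\sum_j\Omega(|a_j|)\le K,\ \ \frac1T\sum_t\Omega(|b_t|)\le K,\ \ \max_j|a_j|\le\frac\eta\delta,\ \ \max_t|b_t|\le\frac\eta\delta\Big\}.$$
By (A.4), $\liminf P[\hat\vartheta\in\mathcal D_K]\ge1-C/K$. It therefore suffices to argue on this event for each fixed $K$. Constants may now depend on $K$.

Fix $p\in(1,2]$ with $p<1+\alpha$, and let $q=p/(p-1)$. On $\mathcal D_K$, (A.1) and the bounds on the maxima give
$$\|A\|_p+\|B\|_p\le C,\qquad\delta(\|A\|_2^2+\|B\|_2^2)\le C\delta^{p-1},\qquad|\delta x_{jt}|\le3D\eta.\tag{A.8}$$

Write $u_{jt}=\mathsf F_{jt}^{-1}(U_{jt})$ with independent uniform $U_{jt}$. Let $\pi=C\omega(3D\eta)\to0$, with $C$ large, and put
$$\chi_{jt}=\mathbf 1\{\tau-\tau\pi<U_{jt}\le\tau+(1-\tau)\pi\}.$$
Then $\chi_{jt}$ is Bernoulli$(\pi)$ and independent of $\xi_{jt}$. If $\chi_{jt}=0$, then $R_{jt}$ vanishes on $\{|\delta x|\le3D\eta\}$. So $R_{jt}$ is $L\chi_{jt}$-Lipschitz on that interval.

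**Lemma 3.** *If the $e_{jt}$ are independent, centered and bounded by $m$, then*
$$\mathbb E\sup_{\mathcal D_K}L|\langle e,x(\vartheta)\rangle|\lesssim(\mathbb E\|e\|_q^q)^{1/q}+m\delta^{p-1}.$$

*Proof.* Decompose as in (A.3). By Hölder's inequality and (A.8), the supremum is at most a multiple of
$$\|LeF_0/T\|_q+\|Le'\Lambda_0/N\|_q+\delta^{p-1}L\|e\|_{op}/\sqrt{NT}.$$
Since $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|\sum_te_{jt}f_{0t}|^q\lesssim T^{q/2-1}\sum_t\mathbb E|e_{jt}|^q$. This bounds the first term, and the second is symmetric. The third is bounded by (P2). ∎

#### The representation on average

Let $a_j^*=\mathsf a_j(Z_j)$, $b_t^*=\mathsf b_t(W_t)$ and $x^*=A^*F_0'+\Lambda_0B^{*\prime}$. The scores are uniformly sub-Gaussian. By Proposition 1, every moment of $a_j^*$ and $b_t^*$ is therefore uniformly bounded. Define
$$\Gamma_j^*(a)=\frac1T\sum_t\psi_{jt}(a'f_{0t}+\lambda_{0j}'b_t^*)f_{0t}.$$

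**Lemma 4.** *For each $K_1$, $\sup_{|a|\le K_1}|\Gamma_j^*(a)-\Gamma_j(a)|=o_P(1)$ along any sequence of indices $j$. Moreover,*
$$N^{-1}\textstyle\sum_j|\Gamma_j^*(a_j^*)-Z_j|^q=o_P(1),\qquad\mathcal N(A^*,B^*)=o_P(1).$$

*Proof.* The functions $(a,w)\mapsto\psi_{jt}(a'f_{0t}+\lambda_{0j}'\mathsf b_t(w))f_{0t}$ are equicontinuous on compact sets, and are bounded by $C(1+|w|)$ for $|a|\le K_1$. The $W_t$ are i.i.d. By the central limit theorem, the Prokhorov distance between their law and that of $W$ tends to zero.

Hence $\mathbb E\Gamma_j^*(a)-\Gamma_j(a)\to0$ uniformly in $j$ and $|a|\le K_1$, while the variance is $O(1/T)$. Truncating $|W_t|$ at a large constant and using a finite net in $a$ proves the first claim. The same argument for $N^{-1}\sum_j\lambda_{0j}a_j^{*\prime}$ and $T^{-1}\sum_tb_t^*f_{0t}'$, together with (7), proves the last.

Since $\Gamma_j(a_j^*)=Z_j$ and $a_j^*=O_P(1)$, the first claim gives $\Gamma_j^*(a_j^*)-Z_j=o_P(1)$ along any sequence $j$. These variables have uniformly bounded moments of all orders, so $\max_j\mathbb E|\Gamma_j^*(a_j^*)-Z_j|^q\to0$. ∎

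**Lemma 5.** $\|\hat A-A^*\|_1+\|\hat B-B^*\|_1=o_P(1)$.

*Proof.* Apply (P1) to $\pm R_{jt}$, and then Lemma 3 with $e_{jt}=\epsilon_{jt}\chi_{jt}$. This gives
$$\mathbb E\sup_{\mathcal D_K}\Big|\frac1{NT}\sum_{j,t}(R_{jt}-\bar R_{jt})(x_{jt})\Big|\lesssim\pi^{1/q}+\delta^{p-1}\to0.$$
Also $\sup_{\mathcal D_K}L\delta|\langle\xi,AB'\rangle|=O_P(\delta^{p-1})$, by (P2) and (A.8). Thus, uniformly on $\mathcal D_K$,
$$\mathbb Q(\vartheta)=\frac1{NT}\sum_{j,t}\bar R_{jt}(x_{jt})-\frac1N\sum_ja_j'Z_j-\frac1T\sum_tb_t'W_t+o_P(1).\tag{A.9}$$

Obtain $\tilde\vartheta$ from $(A^*,B^*)$ by setting to zero all rows of norm above $\delta^{-1/2}$, and let $y=x(\tilde\vartheta)$. The moment bounds give $P[\tilde\vartheta\in\mathcal D_K]\ge1-C/K$ with $C$ independent of $K$, so we may assume this event too. They also give $\|y-x^*\|_s=o_P(1)$ and $\|x^*\|_s=O_P(1)$ for every finite $s$. By (A.1) and (A.7), it follows that $\|\bar\psi(y)-\psi(x^*)\|_q=o_P(1)$, where functions act entrywise.

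Put $\hat x=x(\hat\vartheta)$ and
$$d_{jt}=\int_{y_{jt}}^{\hat x_{jt}}\big(\bar\psi_{jt}(s)-\bar\psi_{jt}(y_{jt})\big)ds\ge0.$$
From $\mathbb Q(\hat\vartheta)\le\mathbb Q(\tilde\vartheta)$ and (A.9),
$$\|d\|_1\le-\langle\bar\psi(y),\hat x-y\rangle+\frac1N\sum_j(\hat a_j-\tilde a_j)'Z_j+\frac1T\sum_t(\hat b_t-\tilde b_t)'W_t+o_P(1).$$
By Hölder's inequality and (A.8), at a cost of $o_P(1)$ we may replace $\bar\psi(y)$ by $\psi(x^*)$ and drop $\delta(\hat A\hat B'-\tilde A\tilde B')$ from $\hat x-y$. The right side then becomes $N^{-1}\sum_j(\hat a_j-\tilde a_j)'(Z_j-\Gamma_j^*(a_j^*))$ plus its column analogue. Both are $o_P(1)$ by Lemma 4, so $\|d\|_1=o_P(1)$.

By (A.7) and the monotonicity of $\bar\psi_{jt}$, $d_{jt}$ is bounded away from zero when $|y_{jt}|\le K_1$ and $|\hat x_{jt}-y_{jt}|\ge\varepsilon$. So the share of cells with $|\hat x_{jt}-y_{jt}|\ge\varepsilon$ is $o_P(1)$. As $\|\hat x-y\|_p\le C$ with $p>1$, we obtain $\|\hat x-x^*\|_1=o_P(1)$.

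Finally, $|\mathcal N(\hat A,\hat B)|\lesssim\delta^{p-1}$ by Lemma 1(b) and (A.8). Apply Lemma 1(a) to $(\hat A-A^*,\hat B-B^*)$ and use Lemma 4. ∎

#### The influence of one row

**Lemma 6.** *Let $\xi\in\mathbb R^N$ have i.i.d. coordinates distributed as $\xi_{11}$. There is $c_1>0$ with the following property. For any $w\in[-1,1]^N$ and $0\le\mu\le c_1\sqrt N$, independent randomization yields a vector $\xi^\dagger$ with the law of $\xi$, and a Rademacher variable $\epsilon$ independent of $\xi$, such that*
$$\mathbb E[\xi^\dagger\mid\xi,\epsilon]=\xi+(\mu\epsilon w-\kappa\xi)/N$$
*for a constant $\kappa$ with $0\le\kappa\lesssim1+\mu^2$.*

*Proof.* Repeat the following step $n\le N$ times, independently. Draw a uniform index $J$ and a fresh copy $\zeta$ of $\xi_{11}$. Replace coordinate $J$ by $\zeta$, and draw a sign $s\in\{-1,1\}$ with $\mathbb E[s\mid J,\zeta]=w_J\zeta$.

Each step preserves the law of the vector. The sign $s$ is Rademacher and independent of $J$, and $\mathbb E[\zeta\mid J,s]=\tau(1-\tau)w_Js$. By induction, the final vector satisfies
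$$\mathbb E[\xi^\dagger\mid\xi,s_1,\dots,s_n]=\Big(1-\frac1N\Big)^n\xi+\frac{vw}N,\qquad v=\tau(1-\tau)\sum_{k=1}^n\Big(1-\frac1N\Big)^{n-k}s_k.$$
Khintchine's inequality gives $\mathbb E|v|\ge c_1\sqrt n$. Take $n=\max\{1,\lceil\mu^2/c_1^2\rceil\}$, and draw a sign $\epsilon$ with conditional mean $\mu\operatorname{sgn}(v)/\mathbb E|v|$. Since $v$ is symmetric, $\epsilon$ is Rademacher and $\mathbb E[v\mid\epsilon]=\mu\epsilon$. The claim holds with $\kappa=N\{1-(1-1/N)^n\}\le n$. ∎

Fix $i$ and let $\mathbb Q_{-i}=\sum_{j\ne i}\mathbb Q_j$. Let $\vartheta^-$ minimize $\mathbb Q_{-i}$ over $\mathcal D_K$, with $a_i^-=0$. Put
$$f_t^-=f_{0t}+\delta b_t^-,\qquad x^-=x(\vartheta^-),\qquad V(\vartheta)=\mathbb Q_{-i}(\vartheta)-\mathbb Q_{-i}(\vartheta^-).$$
These objects do not depend on row $i$ of the data, and $V\ge0$ on $\mathcal D_K$. For all $j,t$,
$$x_{jt}-x_{jt}^-=\lambda_j'(b_t-b_t^-)+(a_j-a_j^-)'f_t^-.\tag{A.10}$$

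**Lemma 7.** *For nonrandom $m_t\ge0$ with $\max_tm_t^2\le\min\{\delta^{1-p},\sqrt N\}$,*
$$\mathbb E\sup_{\mathcal D_K}\Big\{\Big|\frac LT\sum_t\epsilon_tm_t(b_t-b_t^-)\Big|-V(\vartheta)\Big\}\lesssim1+\frac1T\sum_tm_t^{2q}.$$

*Proof.* Multiply (A.10) by $\lambda_{0j}/N$ and sum over $j\ne i$. The right side becomes $H_1(b_t-b_t^-)+H_2f_t^-$. The matrices $H_1$ and $H_2$ do not depend on $t$, and uniformly on $\mathcal D_K$ they satisfy $H_1=\Sigma_N+o(1)$ and $|H_2|\le C$.

Let $w$ range over the $2r$ columns of $\pm\Lambda_0/D$, and put $\beta_t^w(\vartheta)=N^{-1}\sum_{j\ne i}w_jx_{jt}$. Then
$$\Big|\frac LT\sum_t\epsilon_tm_t(b_t-b_t^-)\Big|\le C_1\max_w\frac LT\sum_t\epsilon_tm_t\big(\beta_t^w(\vartheta)-\beta_t^w(\vartheta^-)\big)+C\Big|\frac LT\sum_t\epsilon_tm_tf_t^-\Big|.$$
The last term has mean $\lesssim(T^{-1}\sum_tm_t^2)^{1/2}$. For each $w$, let $Y_w$ be the supremum over $\mathcal D_K$ of the corresponding term in the maximum, including the factor $C_1$, minus $V$. Taking $\vartheta=\vartheta^-$ shows that $Y_w\ge0$. Hence $\max_wY_w\le\sum_wY_w$, and it suffices to bound each $\mathbb EY_w$. Since $\epsilon$ is independent of $\vartheta^-$,
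$$\mathbb EY_w=\mathbb E\sup_{\mathcal D_K}\Big\{C_1\frac LT\sum_t\epsilon_tm_t\beta_t^w-\mathbb Q_{-i}\Big\}-\mathbb E\sup_{\mathcal D_K}\{-\mathbb Q_{-i}\}.\tag{A.11}$$

Let $\mathcal G$ be generated by all $\chi_{jt}$ and $\chi_{jt}U_{jt}$. Define the $\mathcal G$-measurable convex function of an array $z$,
$$\Xi(z)=\sup_{\mathcal D_K}\frac1T\sum_{j\ne i}\sum_t\big\{L(1-\chi_{jt})z_{jt}x_{jt}-\chi_{jt}\ell_{jt}(x_{jt})\big\}.$$
Let $\xi_{jt}^\circ=\xi_{jt}$ if $\chi_{jt}=0$, and let it be a fresh independent copy otherwise. The array $\xi^\circ$ is i.i.d. and independent of $\mathcal G$. The loss is linear in the cells with $\chi_{jt}=0$, so $\Xi(\xi^\circ)=\sup_{\mathcal D_K}\{-\mathbb Q_{-i}\}$.

Apply Lemma 6 independently to each column of $\xi^\circ$, with $\mu_t=C_1m_t/(1-\pi)$. The resulting signs $\epsilon_t$ are independent of the data, and $\xi^\dagger$ has the law of $\xi^\circ$ given $\mathcal G$. By Jensen's inequality,
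$$\mathbb E\,\Xi(\xi^\circ)=\mathbb E\,\Xi(\xi^\dagger)\ge\mathbb E\,\Xi\big(\mathbb E[\xi^\dagger\mid\mathcal G,\xi^\circ,\epsilon]\big)=\mathbb E\sup_{\mathcal D_K}\Big\{C_1\frac LT\sum_t\epsilon_tm_t\beta_t^w-\mathbb Q_{-i}+L\langle e,x\rangle\Big\},$$
where $e_{it}=0$ and, for $j\ne i$,
$$e_{jt}=(\pi-\chi_{jt})\mu_t\epsilon_tw_j-\kappa_t(1-\chi_{jt})\xi_{jt}.$$
Hence (A.11) is at most $\mathbb E\sup_{\mathcal D_K}L|\langle e,x\rangle|$. Given $\epsilon$, the $e_{jt}$ are independent and centered, with $|e_{jt}|\lesssim1+m_t^2$. Lemma 3 completes the proof. ∎

**Lemma 8.** *We have $\hat a_i=O_P(1)$ and, for every $K_1$,*
$$\sup_{|a|\le K_1}\big|\mathbb Q_i(a,\hat B)-\mathbb Q_i(0,\hat B)-\Pi_i(a)+a'Z_i\big|=o_P(1).$$

*Proof. Step 1: tightness.* Since $x_{it}=a_i'f_{0t}+\lambda_i'b_t$, (A.1), (A.2) and (A.7) give, on $\mathcal D_K$,
$$\bar{\mathbb Q}_i(a_i,B)\ge c|a_i|^p-C,\qquad\bar{\mathbb Q}_i(0,B^-)\le C.$$
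Define
$$\mathbb U(\vartheta)=(\mathbb Q_i-\bar{\mathbb Q}_i)(a_i,B)-(\mathbb Q_i-\bar{\mathbb Q}_i)(0,B^-),\qquad Y=\sup_{\mathcal D_K}\{-2\mathbb U-V-\bar{\mathbb Q}_i\}.$$
Taking $\vartheta=\vartheta^-$ shows that $Y\ge-C$. Apply (P1) conditionally on the other rows, and use (A.10):
$$\mathbb EY\le\mathbb E\sup_{\mathcal D_K}\Big\{8D\Big|\frac LT\sum_t\epsilon_t(b_t-b_t^-)\Big|-V\Big\}+\mathbb E\sup_a\Big\{4|a|\Big|\frac LT\sum_t\epsilon_tf_t^-\Big|-c|a|^p+C\Big\}.$$
The first term is bounded by Lemma 7. The second is at most $C+C\,\mathbb E|(L/T)\sum_t\epsilon_tf_t^-|^q$, which is bounded. So $Y=O_P(1)$.

The inequality $\mathbb Q(\hat\vartheta)\le\mathbb Q(\vartheta^-)$ reads $V+\bar{\mathbb Q}_i\le\bar{\mathbb Q}_i(0,B^-)-\mathbb U$ at $\hat\vartheta$. Doubling it gives $V(\hat\vartheta)+\bar{\mathbb Q}_i(\hat a_i,\hat B)\le C+Y$. Thus $V(\hat\vartheta)=O_P(1)$ and $\hat a_i=O_P(1)$.

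*Step 2: the stochastic terms.* Let $\mathcal B$ be the set of $B$ such that $(A,B)\in\mathcal D_K$ and $V(A,B)\le K_2$ for some $A$. This set contains $B^-$ and does not depend on row $i$. By Step 1, the probability that $\hat\vartheta\in\mathcal D_K$ but $\hat B\notin\mathcal B$ is arbitrarily small when $K_2$ is large.

Let $M=\min\{\pi^{-1/(2q)},\delta^{(1-p)/2},N^{1/4}\}\to\infty$. Apply Lemma 7 with $m_t=1$ and, conditionally on row $i$, with $m_t=M\chi_{it}$. This gives
$$\mathbb E\sup_{\mathcal B}\Big|\frac LT\sum_t\epsilon_t(b_t-b_t^-)\Big|\le K_2+C,\qquad\mathbb E\sup_{\mathcal B}\Big|\frac LT\sum_t\epsilon_t\chi_{it}(b_t-b_t^-)\Big|\le\frac{K_2+C}M.\tag{A.12}$$
Also $\mathbb E|(L/T)\sum_t\epsilon_t\chi_{it}f_t^-|\lesssim\sqrt\pi$. Since $R_{it}$ is $L\chi_{it}$-Lipschitz, (P1) and (A.10) yield
$$\sup_{|a_i|\le K_1,\,B\in\mathcal B}\Big|\frac1T\sum_t\big[(R_{it}-\bar R_{it})(x_{it})-(R_{it}-\bar R_{it})(x_{it}^-)\big]\Big|=o_P(1).$$
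The subtracted term does not depend on $(a_i,B)$, so it cancels in $\mathbb Q_i(a,B)-\mathbb Q_i(0,B)$.

The linear part of this difference is $-a'$ times
$$Z_i+\frac LT\sum_t\xi_{it}\,\delta b_t^-+\delta\,\frac LT\sum_t\xi_{it}(b_t-b_t^-).$$
The second term has conditional second moment at most $\eta^2$. The third is $O_P(\delta)$ uniformly on $\mathcal B$, by (P1) and (A.12). Therefore, uniformly in $|a|\le K_1$,
$$\mathbb Q_i(a,\hat B)-\mathbb Q_i(0,\hat B)=\int_0^1a'\hat\Gamma(sa)\,ds-a'Z_i+o_P(1),\qquad\hat\Gamma(a)=\frac1T\sum_t\bar\psi_{it}(a'\hat f_t+\lambda_{0i}'\hat b_t)\hat f_t.$$

*Step 3: the mean term.* For $|a|\le K_1$, the summands of $\hat\Gamma(a)$ and $\Gamma_i^*(a)$ are bounded by $C(1+\omega_L(|\hat b_t|)+|b_t^*|^\alpha)$. By (A.1), $\omega_L^{1+1/(2\alpha)}\lesssim1+\Omega$. So the average over $t$ of this envelope raised to the power $1+1/(2\alpha)$ is $O_P(1)$.

By Lemmas 2 and 5 and (A.7), the share of periods in which the two summands differ by more than $\varepsilon$, for some $|a|\le K_1$, is $o_P(1)$. Hölder's inequality then gives $\sup_{|a|\le K_1}|\hat\Gamma(a)-\Gamma_i^*(a)|=o_P(1)$. By Lemma 4, the integral in Step 2 equals $\Pi_i(a)+o_P(1)$ uniformly. ∎

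#### Conclusion of the proof

Both $\hat a_i$ and $a_i^*$ are $O_P(1)$. By Lemma 2, $\mathbb Q_i(\hat a_i,\hat B)\le\mathbb Q_i(a_i^*,\hat B)$ with probability tending to one. Lemma 8 and $Z_i=\Gamma_i(a_i^*)$ then give
$$\Pi_i(\hat a_i)-\Pi_i(a_i^*)-\Gamma_i(a_i^*)'(\hat a_i-a_i^*)\le o_P(1).$$
By (A.6), $\hat a_i-a_i^*=o_P(1)$. Exchanging rows and columns gives the result for $\hat f_t$. The statement about laws follows from the central limit theorem for the scores and the equicontinuity in Proposition 1. ∎

### A.5 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* (a) Along a further subsequence, $(Z_i,\hat a_i)$ converges in law to some $(Z_\infty,Y)$. Since $T=O(N)$, $Z_\infty$ is a nondegenerate Gaussian vector. Proposition 1 and Theorem 3 give $1+|Y|^\alpha\asymp1+|Z_\infty|$ almost surely, which yields the tail behavior.

(b) By uniqueness and invariance under permutations, $\mathsf a_i=\mathsf a$ and $\mathsf b_t=\mathsf b$ for all $i,t$. The system reduces to
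$$\mathbb E\,\psi(\mathsf a(z)+\mathsf b(W))=z,\qquad\mathbb E\,\psi(\mathsf a(Z)+\mathsf b(w))=w,\qquad\mathbb E\,\mathsf b(W)=0,$$
which does not involve $N$. Both maps are increasing homeomorphisms, and Theorem 3 gives the limit. Under (iii), $\mathsf a=\mathsf b=\psi^{-1}$ is linear, so (i) and (ii) hold.

Under (i), $\mathsf a$ is affine, and so is its inverse $\Gamma(x)=\mathbb E\,\psi(x+\mathsf b(W))$. Since $\Gamma(\pm x)\sim\pm c^\pm x^\alpha$ as $x\to\infty$, (iii) follows.

Under (ii), monotonicity gives $\mathsf a=\psi^{-1}+k$ for a constant $k$. Thus $\mathbb E\,\psi(x+Y)=\psi(x)$ for all $x$, where $Y=k+\mathsf b(W)$ is nondegenerate and has all moments. Taylor expansion on $\{|Y|\le x/2\}$ gives, as $x\to\infty$,
$$0=\alpha x^{\alpha-1}\mathbb EY+\tfrac12\alpha(\alpha-1)x^{\alpha-2}\mathbb EY^2+O(x^{\alpha-3}).$$
Hence $\mathbb EY=0$ and $\alpha=1$. Taking $x=0$ gives $(c^+-c^-)\,\mathbb E\max\{Y,0\}=0$, which proves (iii).

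If $\psi(x)=x^3$, then $(-\mathsf a(-\cdot),-\mathsf b(-\cdot))$ is also a solution, so both maps are odd. Then $(\mathsf b,\mathsf a)$ is a solution too, so $\mathsf a=\mathsf b$. Expanding the cube gives the stated equation. ∎

*Proof of Theorem 5.* Each $\psi_{it}$ is odd. By uniqueness each $\mathsf b_t$ is odd, so $\Gamma_i(0)=0$. The moment bounds on $\mathsf b_t(W)$ then give $|\Gamma_i(a)|\lesssim|a|^{\min\{\alpha,1\}}$ for $|a|\le1$. The convex function $\mathbb Q_i(\cdot,\hat B)$ has the subgradient
$$\hat s(a)=-\frac LT\sum_t\big(\tau-\mathbf 1\{X_{it}\le(\lambda_{0i}+\delta a)'\hat f_t\}\big)\hat f_t.$$
For a unit vector $v$ and $\varepsilon\in(0,1)$, Lemma 8 gives
$$v'\hat s(0)\le\frac{\mathbb Q_i(\varepsilon v,\hat B)-\mathbb Q_i(0,\hat B)}\varepsilon\le-v'Z_i+C\varepsilon^{\min\{\alpha,1\}}+o_P(1).$$
Taking $v$ to be plus or minus each coordinate vector, and then letting $\varepsilon\downarrow0$, shows that $\hat s(0)=-Z_i+o_P(1)$. Now
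$$\mathcal S_i(\lambda_{0i}+\delta a)=\frac{T\,|\hat s(a)|^2}{\tau(1-\tau)L^2},\qquad1\le T/L^2=O(1).$$
The $\chi_r^2$ limit follows from the central limit theorem for $Z_i$.

For $|a|\ge K_1\ge1$, convexity, Lemma 8 and (A.5) give, uniformly in $a$,
$$|\hat s(a)|\ge\min_{|\tilde a|=K_1}\frac{\mathbb Q_i(\tilde a,\hat B)-\mathbb Q_i(0,\hat B)}{K_1}\ge cK_1^\alpha-C-|Z_i|-o_P(1).$$
For large $K_1$ this exceeds $\sqrt k$ with probability arbitrarily close to one, which bounds the radius of the set. The proof for $\mathcal T_t$ is symmetric, using $\hat\Lambda'\hat\Lambda/N=\Sigma_N+o_P(1)$. ∎
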